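# An Extended Poll Solves Perturbed Convex Mixed Variable Problems with Weak Interactions to Global Optimality in Polynomially Many Evaluations

Claude

*Autonomous unpublished manuscript*

**Abstract:** An extended poll algorithm is presented for black-box problems with $N$ categorical variables, continuous variables, and $m$ nonlinear constraints. It never relaxes a categorical variable. One evaluation consists of solving the continuous subproblems exactly for one choice of categories. Suppose that the problem functions have a convex extension, unknown to the algorithm, whose second derivatives in the categorical variables obey a known bound of order $1/N$. Then the algorithm stops only at a global minimizer. Suppose also that each categorical variable has a bounded effect, that the constraints have a Slater margin of order $N$, and that the contribution of each category to each function receives an independent Gaussian perturbation of fixed size. Then, for all sufficiently large $N$, the algorithm stops within $N^{10m+4}$ evaluations with probability at least $1-1/N$. The exponent depends neither on the size of the perturbation nor on the nonlinearity. No algorithm has a polynomial bound if the perturbation is removed, or if the second derivatives may be much larger than $(\ln N)^2/N$.

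**Key words:** *mixed variable programming, categorical variables, extended poll, filter methods, global optimization, probabilistic analysis*

**Mathematics Subject Classification:** *90C56, 90C11, 90C60, 68Q87*

## 1 Introduction

We show that polling discrete neighbors can solve a large class of constrained mixed variable problems exactly, at polynomial cost. The class consists of randomly perturbed problems with hidden convexity and many weakly interacting categorical variables.

The problem is
$$
f^*=\min\{f(y,d):\ y\in Y,\ d\in\mathcal D,\ C(y,d)\le 0\},\qquad \mathcal D=\{1,\dots,q\}^N, \tag{1.1}
$$
where $q\ge2$, $C=(C_1,\dots,C_m)$ and $m\ge 1$. The continuous variables $y$ range over a nonempty compact set $Y$ of any dimension. A point $d\in\mathcal D$ is called an *assignment*. The functions can be evaluated only at assignments, so no relaxation is available to an algorithm.

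Audet and Dennis [3] introduced the extended poll, which continues the search from discrete neighbors whose values are within a trigger of the incumbent value. Abramson, Audet and Dennis [2] added nonlinear constraints through the filter of Fletcher and Leyffer [12], with one trigger for the objective and another for the constraint violation. They observe that larger triggers should give better solutions at a higher cost, but their guarantees are local and asymptotic. So are those of the frameworks in [1, 4, 16]. We ask how far polling must be extended to reach the global minimum, and what that costs.

Larson, Leyffer, Palkar and Wild [15] certify global optimality for convex black-box functions of unrelaxable integer variables. They treat continuous variables through subproblems, as we do. Their method is finite, but in the worst case it evaluates every point.

Much more is known about linear problems with explicit coefficients. Goldberg and Marchetti-Spaccamela [13] and Dyer and Frieze [10] solve random knapsack and packing problems by enumeration near the solution of the linear relaxation. Dey, Dubey and Molinaro [9] and Borst, Dadush and Mikulincer [7] obtain polynomial bounds for branch-and-bound on random linear programs in binary variables with fixed $m$. Beier and Vöcking [6] and Röglin and Vöcking [18] treat perturbations of arbitrary linear data, in the manner of Spielman and Teng [19]. They do so by rounding the coefficients and calling a pseudopolynomial algorithm. All of these methods need linearity and access to the coefficients.

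The present paper dispenses with both. Under Assumptions A1–A3 below, an otherwise arbitrary nonlinear, nonseparable problem is perturbed by Gaussians of any fixed size $\sigma>0$. Theorem 4.1 shows that, for large $N$ and with probability at least $1-1/N$, the perturbed problem is solved exactly, with a certificate, in at most $N^{10m+4}$ evaluations. We know of no earlier polynomial bound of this kind for nonlinear black-box problems.

The algorithm differs from that of [2] in three ways. The extended poll is iterated, the two triggers are replaced by a single oblique one, and continuous subproblems are solved exactly. The result is asymptotic in $N$. Unlike the linear results in [6, 18], it gives no bound that is polynomial in $1/\sigma$.

The proof adapts four earlier ideas. Repairing constraint slack with variables of small reduced cost goes back to [10, 13]. Counting integer points through a product distribution of maximum entropy is due to Barvinok and Hartigan [5]. Our collision estimate is that of the leftover hash lemma [14], and our volume growth argument comes from the random subset sum problem [8, 17]. Here one entropy constraint controls both the number of points polled and the number available for rounding. This is why the exponent depends on $m$ alone.

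Section 2 states the structural assumptions. Section 3 gives the algorithm and its certificate. Section 4 proves the complexity bound and shows its limits.

**Notation.** An assignment $d$ is identified with the $N\times q$ array having $d_{ia}=1$ if $d_i=a$ and $d_{ia}=0$ otherwise. The convex hull $P$ of $\mathcal D$ consists of the arrays whose rows are probability vectors. An array is *tangent* if its rows sum to zero. We write $g\cdot v=\sum_{i,a}g_{ia}v_{ia}$, and $\nabla$ always means differentiation with respect to $p\in P$. The Euclidean norm is $|\cdot|$. For $p\in P$ and $d\in\mathcal D$, let
$$\rho(p,d)=\sum_i(1-p_{id_i})=\tfrac12\|p-d\|_1.$$
On assignments this is the Hamming distance.

## 2 Local and Global Optimality for Mixed Variables

Let $d^{ia}$ be the assignment obtained from $d$ by setting its $i$th variable to $a$. The *neighbors* of $d$ are the $N(q-1)$ assignments $d^{ia}$ with $a\ne d_i$.

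We assume that $\Phi=(f,C)$ extends to $Y\times P$ with the following properties. The extension is never evaluated.

**A1:** $\Phi(y,\cdot)$ is differentiable near $P$, and $\Phi$ and $\nabla\Phi$ are continuous on $Y\times P$. For a known $L>0$, each component satisfies
$$\|\nabla\Phi_j(y,p)-\nabla\Phi_j(y,p')\|_\infty\le \frac LN\|p-p'\|_1\qquad(y\in Y,\ p,p'\in P).$$

**A2:** For all $(y,p),(y',p')\in Y\times P$ and $t\in[0,1]$, some $y''\in Y$ satisfies
$$\Phi(y'',(1-t)p+tp')\le(1-t)\Phi(y,p)+t\Phi(y',p').$$

Assumption A2 is a convexlike condition of the type introduced by Fan [11]. It holds if $Y$ is convex and $\Phi$ is jointly convex. It also allows each category to carry its own continuous variables, as the next example shows.

**Example 2.1.** Suppose that giving component $i$ the category $a$ activates variables $y_{ia}$ in a compact convex set and contributes a vector $\alpha_{ia}(y_{ia})$. Let the maps $\alpha_{ia}$ be continuous, with values in the unit ball of a Euclidean space of any dimension. Set
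$$\Phi_j(y,p)=N\,F_j\Big(\frac1N\sum_{i,a}p_{ia}\,\alpha_{ia}(y_{ia})\Big),$$
where each $F_j$ is convex with $L$-Lipschitz gradient. Suppose that, in each coordinate, either all the $\alpha_{ia}$ are affine, or they are all convex and every $F_j$ is nondecreasing.

Then A1 follows from the chain rule. For A2, let $y''_{ia}$ be the average of $y_{ia}$ and $y'_{ia}$ with weights proportional to $(1-t)p_{ia}$ and $tp'_{ia}$. A layered design has this form if each layer has a material and a thickness, and contributes a heat load that is convex in the thickness and a mass that is linear in it.

For $\lambda\in\mathbb R^m_+$, define
$$\mathcal L_\lambda=f+\lambda^TC,\qquad \psi_\lambda(p)=\min_{y\in Y}\mathcal L_\lambda(y,p),\qquad \kappa_\lambda=\frac{2L(1+\|\lambda\|_1)}N .$$
We drop the subscript when $\lambda$ is fixed. Let $\varphi(d)=\min\{f(y,d):y\in Y,\ C(y,d)\le0\}$, with $\varphi(d)=\infty$ if this set is empty. Then $\psi(d)\le\varphi(d)$ and $f^*=\min_{\mathcal D}\varphi$.

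**Lemma 2.2.** Under A1–A2, $\psi$ is convex, and there is a continuous array-valued map $g$ on $P$ such that, for $p,p'\in P$ and tangent $v$,
$$0\le\psi(p')-\psi(p)-g(p)\cdot(p'-p)\le\tfrac\kappa4\|p'-p\|_1^2, \tag{2.1}$$
$$|(g(p')-g(p))\cdot v|\le\kappa\|p'-p\|_1\|v\|_1. \tag{2.2}$$
If $p$ is in the relative interior of $P$ and $y$ attains $\psi(p)$, then $g(p)\cdot v=\nabla\mathcal L(y,p)\cdot v$.

*Proof.* Convexity follows from A2, and continuity from compactness. For relatively interior $p$, choose $y$ attaining $\psi(p)$, and let $g(p)$ be the tangent projection of $\nabla\mathcal L(y,p)$. Taylor's formula for $\mathcal L(y,\cdot)$ gives the upper bound in (2.1). That bound forces every subgradient of $\psi$ at $p$ to agree with $g(p)$ on tangent arrays. This gives the lower bound and the last assertion.

Let $p,p'$ be relatively interior, with $\delta=\|p'-p\|_1$ so small that $p'+v\in P$ for every tangent $v$ with $\|v\|_1=\delta$. By (2.1),
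$$\psi(p)+g(p)\cdot(p'-p)+g(p')\cdot v\le\psi(p'+v)\le\psi(p)+g(p)\cdot(p'-p+v)+\kappa\delta^2 .$$
This proves (2.2) locally. Subdividing segments proves it on the relative interior. Hence $g$, (2.1) and (2.2) extend to $P$ by continuity. $\square$

Let $r_{ia}(d)=\psi(d^{ia})-\psi(d)$. By (2.1), $0\le r_{ia}(d)-g(d)\cdot(d^{ia}-d)\le\kappa$. Since $p-d=\sum_{i,a}p_{ia}(d^{ia}-d)$, another use of (2.1) gives
$$-\kappa\,\rho(p,d)\ \le\ \psi(p)-\psi(d)-\sum_{i,a}p_{ia}\,r_{ia}(d)\ \le\ \kappa\,\rho(p,d)^2. \tag{2.3}$$

The next lemma bounds how far a search must climb to pass between two assignments.

**Lemma 2.3.** Under A1–A2, any $d,d'\in\mathcal D$ are joined by successive neighbors $d=z_0,z_1,\dots,z_k=d'$ with $\rho(z_j,d)=j$ and
$$\psi(z_j)\le\max\{\psi(d),\psi(d')\}+\kappa j .$$

*Proof.* Suppose that $z_j$ differs from $d'$ in $s\ge1$ variables. By (2.3), the sum of $r_{id'_i}(z_j)$ over those variables is at most $\psi(d')-\psi(z_j)+\kappa s$. Setting one of them to its value in $d'$ therefore gives a neighbor with
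$$\psi(z_{j+1})\le(1-1/s)\psi(z_j)+\psi(d')/s+\kappa .$$
The result follows by induction. $\square$

## 3 The Oblique Extended Poll Algorithm

### 3.1 Slopes and Triggers

The algorithm of [2] polls about the two ends of its filter, namely the best feasible point and the least infeasible point. Its triggers are parallel to the axes of the filter diagram.

We instead let each *slope* $\lambda$ select its own poll center, the known assignment with the least value of $\psi_\lambda$. The trigger is measured from the hyperplane $f+\lambda^TC=f^F$, where $f^F$ is the best known feasible value. The slopes lie on the mesh
$$M=[0,\ln N]^m\cap N^{-2}\mathbb Z^m .$$

To *evaluate* $d$ for the slope $\lambda$ means to compute $\psi_\lambda(d)$ and $\varphi(d)$, together with a minimizer for the latter if it is finite. Without continuous variables this is one call to the black box. In Example 2.1 it consists of two convex programs.

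### 3.2 Description of the Algorithm

There is one *run* for each $\lambda\in M$. Each run keeps its own set $\mathcal V$ of evaluated assignments, which initially contains only a starting assignment.

> **One step of the run with slope $\lambda$.**
>
> 1. Let $b$ minimize $\psi_\lambda$ on $\mathcal V$, and let $f^F=\min_{\mathcal V}\varphi$.
> 2. Call $z\in\mathcal V$ *triggered* if $\psi_\lambda(z)\le f^F+\kappa_\lambda\,\rho(z,b)$.
> 3. If every triggered assignment has been polled, stop and return the best feasible point found, or report infeasibility if there is none.
> 4. Otherwise, choose an unpolled triggered assignment with the least value of $\psi_\lambda$. *Poll* it by evaluating its neighbors and adding them to $\mathcal V$.

The runs take one step each in turn, and the algorithm ends as soon as one of them stops. Note that $\psi_\lambda(b)\le f^F$, so $b$ is always triggered.

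**Theorem 3.1.** Under A1–A2, every run stops after finitely many steps, and when it does, $f^F=f^*$.

*Proof.* No assignment is polled twice, so the run stops. Suppose that at that time $f^F>f^*=\varphi(d^*)$. Then $\psi(b)$ and $\psi(d^*)$ are both at most $f^F$. On the path from $b$ to $d^*$ given by Lemma 2.3, every point that belongs to $\mathcal V$ is therefore triggered. Such a point has been polled, so its successor also belongs to $\mathcal V$. Hence $d^*\in\mathcal V$, a contradiction. $\square$

## 4 Convergence Analysis

We now bound the cost. Let $\Phi^0=(f^0,C^0)$ satisfy A1, A2 and the following scaling and Slater conditions.

**A3:** On $Y\times P$, each component satisfies $|\Phi^0_j|\le BN$ and $\|\nabla\Phi_j^0\|_\infty\le B$. Some $(\tilde y,\tilde p)\in Y\times P$ satisfies $C^0_j(\tilde y,\tilde p)\le-N/B$ for all $j$.

The problem presented to the algorithm is
$$\Phi(y,p)=\Phi^0(y,p)+\sum_{i,a}p_{ia}w_{ia}, \tag{4.1}$$
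where the $w_{ia}$ are independent $\mathcal N(0,\sigma^2I_{m+1})$ vectors, drawn once. The perturbation preserves A1 and A2.

**Theorem 4.1.** Fix $m\ge1$, $q\ge2$ and $B,L,\sigma>0$. There is an $N_0$, depending only on these constants, for which the following holds. Let $N\ge N_0$ and let $\Phi^0$ satisfy A1–A3. With probability at least $1-1/N$, the algorithm applied to (4.1) stops at a global minimizer after at most $N^{10m+4}$ evaluations, from every starting assignment.

In Sections 4.1–4.4 the hypotheses of this theorem are in force, $N$ is sufficiently large, and $\ell=\ln N$. The letter $c$ denotes positive constants. These and the constants in $O(\cdot)$ depend only on $m,q,B,L,\sigma$. An event has *overwhelming probability* if its failure probability decays faster than every power of $N$, at a rate that depends only on the same constants.

### 4.1 Multipliers and Margins

Let $H(p)=-\sum_{i,a}p_{ia}\ln p_{ia}$ and $H_0=(8m+2)\ell$. The analysis uses the relaxation
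$$\min\{f(y,p):\ (y,p)\in Y\times P,\ C(y,p)\le0,\ H(p)\ge H_0\}. \tag{4.2}$$

**Lemma 4.2.** There is a constant $\Lambda$ such that, with overwhelming probability, the following hold.

1. On $Y\times P$, $|\Phi|=O(N)$ and $\|\nabla\Phi_j\|_\infty=O(\ell)$.
2. Problem (4.2) has a solution $(y^\circ,p^\circ)$. For some $\lambda^\circ\ge0$ with $\|\lambda^\circ\|_1\le\Lambda$ and $(\lambda^\circ)^TC(y^\circ,p^\circ)=0$, this solution minimizes $\mathcal L_{\lambda^\circ}$ subject only to $H(p)\ge H_0$.

*Proof.* By Gaussian tail bounds, with overwhelming probability $\max|w_{ia}|\le\ell$, $\sum|w_{ia}|=O(N)$, and $C_j(\tilde y,\tilde p)\le-N/(2B)$ for all $j$. This gives the first assertion.

Mix $\tilde p$ with the uniform array, giving the latter weight $N^{-1/2}$. The result has entropy at least $\sqrt N\ln q\ge H_0$, and together with $\tilde y$ it satisfies $C_j\le-N/(3B)$. A solution of (4.2) exists by compactness. By A2 and the concavity of $H$, the set $\{\Phi(y,p):H(p)\ge H_0\}+\mathbb R_+^{m+1}$ is convex. The usual separation argument under Slater's condition gives $\lambda^\circ$. Comparison with the Slater point gives $\|\lambda^\circ\|_1N/(3B)=O(N)$. $\square$

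Until the end of Section 4.3, fix a nonrandom $\lambda\ge0$ with $\|\lambda\|_1\le\Lambda$, so that $\kappa=O(1/N)$. Let $u_{ia}=(1,\lambda)^Tw_{ia}$. The last $m$ coordinates of $w_{ia}$ can be written as
$$\nu u_{ia}+\zeta_{ia},\qquad \nu=\frac{\lambda}{1+|\lambda|^2}.$$
The $\zeta_{ia}$ are independent of each other and of $u$. They are centered Gaussians with covariance $\Sigma=\sigma^2(I-\nu\lambda^T)$, whose eigenvalues lie in $[\sigma^2/(1+\Lambda^2),\sigma^2]$. The functions $\mathcal L$ and $\psi$ depend on the perturbation only through $u$. We use $u$ to control the values of $\psi$, and reserve $\zeta$ for satisfying the constraints.

Define the *margins* $\mu_i(d)=\min_{a\ne d_i}r_{ia}(d)$. Let $\bar d$ minimize $\psi$ on $\mathcal D$, write $\mu_i=\mu_i(\bar d)\ge0$, and set
$$Z(t)=\sum_ie^{-N\mu_i/t},\qquad I(t)=\{i:\ t\le N\mu_i\le2t\}.$$
At most $eZ(t)$ indices satisfy $N\mu_i\le t$.

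**Lemma 4.3.** With overwhelming probability,
$$Z(\ell^{0.9})\le\ell/q,\qquad\text{and}\qquad Z(t)=O(t),\quad |I(t)|\ge ct\quad\text{for }t\in\{\ell^{1.05},\ell^{1.1}\}. \tag{4.3}$$

*Proof.* Fix $d\in\mathcal D$. We have $r_{ia}(d)=r^0_{ia}+u_{ia}-u_{id_i}$, where $r_{ia}^0$ is nonrandom and $O(1)$ by A3. Hence the variables
$$\mu_i(d)=\min_{a\ne d_i}(r^0_{ia}+u_{ia})-u_{id_i}$$
are independent. Each has a density that is a mixture of translates of the density of $u_{id_i}$, and so is $O(1)$. This density is at least $c$ on $[0,1]$, because the minimum lies in a fixed bounded interval with probability at least $c$.

Let $E_d$ be the event that $\mu_i(d)\ge0$ for all $i$. Given $E_d$, the margins remain independent, with densities that are $O(1)$ everywhere and at least $c$ on $[0,1]$. Thus
$$\mathbb P\big(\mu_i(d)>\kappa\text{ for all }i\mid E_d\big)\ge(1-O(1/N))^N\ge c .$$
By (2.3), an assignment whose margins all exceed $\kappa$ is the unique minimizer of $\psi$ on $\mathcal D$. These events are therefore disjoint for different $d$, and
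$$\sum_{d\in\mathcal D}\mathbb P(E_d)=O(1). \tag{4.4}$$

It now suffices to prove (4.3) for the margins of a fixed $d$, conditionally on $E_d$. In that setting, $Z(t)$ is a sum of independent variables in $[0,1]$ with total mean $O(t)$, and $|I(t)|$ is a sum of independent indicators with total mean at least $ct$. Chernoff's bounds give a failure probability of at most $(O(\ell^{-0.1}))^{\ell/q}$ for the first inequality and $e^{-ct}$ for the others. $\square$

We call $u$ *regular* if (4.3) holds.

**Lemma 4.4.** Let $u$ be regular and $p\in P$. Then $\psi(p)\ge\psi(\bar d)-O(\ell^{1.05}/N)$. If
$$\psi(p)\le\psi(\bar d)+2\kappa\rho(p,\bar d)+O(\ell^{2.1}/N),$$
then $\rho(p,\bar d)=O(\ell^{1.05})$.

*Proof.* By (2.3), $\psi(p)-\psi(\bar d)\ge\sum_i(1-p_{i\bar d_i})(\mu_i-\kappa)$. Let $t=\ell^{1.05}$. All but $O(t)$ indices have $\mu_i-\kappa\ge t/(2N)$, and the others have $\mu_i-\kappa\ge-\kappa$. This gives the first claim, and also
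$$\psi(p)-\psi(\bar d)\ge\frac t{2N}\rho(p,\bar d)-O(t^2/N).$$
The second claim follows because $2\kappa\le t/(4N)$. $\square$

### 4.2 A Product Distribution of Prescribed Entropy

**Lemma 4.5.** Let $u$ be regular. Then $\psi$ has a unique minimizer $\hat p$ on $\{p\in P:H(p)\ge H_0\}$. Its entries are positive, $H(\hat p)=H_0$, and
$$\psi(\hat p)\le\psi(\bar d)+O(\ell^{2.05}/N). \tag{4.5}$$
For some $\beta$ with $cN/\ell^{1.05}\le\beta\le2N/\ell^{0.9}$,
$$\beta\,g(\hat p)\cdot v=-\sum_{i,a}v_{ia}\ln\hat p_{ia}\qquad\text{for all tangent }v. \tag{4.6}$$

*Proof.* Let $\hat p$ be a minimizer. The uniform array is a Slater point, so there is a $\theta\ge0$ such that $\hat p$ minimizes $\psi-\theta H$ on $P$ and $\theta H(\hat p)=\theta H_0$. Thus
$$\psi(\hat p)\le\psi(p)+\theta(H_0-H(p))\qquad(p\in P). \tag{4.7}$$
In particular, $\psi(\hat p)-\psi(\bar d)\le\theta H_0$.

Let $\beta_0=N/\ell^{0.9}$. Gibbs' inequality states that the entropy of a probability vector $(p_a)$ is at most $\sum_a p_as_a+\ln\sum_a e^{-s_a}$, for any reals $s_a$. Apply it to row $i$ of $\hat p$, with $s_{\bar d_i}=0$ and $s_a=\beta_0(r_{ia}(\bar d)-\kappa)$ otherwise. Summing over $i$ and using (2.3) and (4.3) gives
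$$H_0\le\beta_0(\psi(\hat p)-\psi(\bar d))+qe^{\beta_0\kappa}Z(\ell^{0.9})\le\beta_0\theta H_0+2\ell .$$
Since $2\ell\le H_0/2$, we obtain $\theta\ge1/(2\beta_0)$.

Next, choose $\lceil2H_0/\ln2\rceil$ indices from $I(\ell^{1.05})$. Form $p$ from $\bar d$ by splitting each of these rows equally between $\bar d_i$ and a category attaining $\mu_i$. Then $H(p)\ge2H_0$, and (2.3) gives $\psi(p)\le\psi(\bar d)+O(\ell^{2.05}/N)$. By (4.7) and Lemma 4.4,
$$\theta H_0\le\psi(p)-\psi(\hat p)=O(\ell^{2.05}/N).$$
This proves (4.5) and the bounds on $\beta=1/\theta$.

Since $\theta>0$, we have $H(\hat p)=H_0$, and uniqueness follows from the strict convexity of $\psi-\theta H$. The entries of $\hat p$ are positive because $\psi$ is Lipschitz and $-s\ln s$ has infinite slope at zero. Equation (4.6) is the stationarity condition. $\square$

Let $\pi(d)=\prod_i\hat p_{id_i}$, which is a probability distribution on $\mathcal D$. By (4.6),
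$$\beta\,g(\hat p)\cdot(d-\hat p)=-\ln\pi(d)-H_0. \tag{4.8}$$
If $\psi(d)\le\psi(\hat p)+\delta$, then (2.1) and (4.8) give $\pi(d)\ge e^{-H_0-\beta\delta}$. Hence
$$\#\{d\in\mathcal D:\ \psi(d)\le\psi(\hat p)+\delta\}\le e^{H_0+\beta\delta}. \tag{4.9}$$
Similarly, if $H(p)\ge H_0$, then (2.1), (4.6), Pinsker's inequality in each row and the Cauchy–Schwarz inequality give
$$\beta(\psi(p)-\psi(\hat p))\ge\sum_{i,a}p_{ia}\ln\frac{p_{ia}}{\hat p_{ia}}\ge\frac{\|p-\hat p\|_1^2}{2N}. \tag{4.10}$$

Define the *core* $K=\{i:N\mu_i<\ell^{1.1}\}$ and the *reserve* $J=I(\ell^{1.1})$. These sets are disjoint, with $|K|=O(\ell^{1.1})$ and $|J|\ge c\ell^{1.1}$.

Let $\hat r_{ia}=g(\hat p)\cdot(\bar d^{ia}-\bar d)$. By (4.5) and Lemma 4.4, $\rho(\hat p,\bar d)=O(\ell^{1.05})$. Hence (2.2) and (4.6) give
$$\hat r_{ia}=r_{ia}(\bar d)+O(\ell^{1.05}/N),\qquad \hat p_{ia}=\hat p_{i\bar d_i}\,e^{-\beta\hat r_{ia}} .$$
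For $i\notin K$, the number $\eta_i=1-\hat p_{i\bar d_i}$ is therefore at most $qe^{-\beta\mu_i/2}$. For such $i$ we have $\beta\mu_i\ge c\ell^{0.05}$. Since also $\beta/8\ge N/\ell^{1.1}$,
$$\sum_{i\notin K}\sqrt{\eta_i}\le\sqrt q\,e^{-c\ell^{0.05}}Z(\ell^{1.1})\le\ell^{-2}. \tag{4.11}$$

For $j\in J$, let $a_j$ attain $\mu_j$, and put $h_j=\bar d^{ja_j}-\bar d$. The same formulas give
$$0\le g(\hat p)\cdot h_j\le3\ell^{1.1}/N,\qquad \hat p_{ja_j}\ge\tfrac12e^{-6\ell^{0.2}}\ge N^{-1/3}. \tag{4.12}$$

### 4.3 Results for the Constraint Functions

The next proposition is the main step. It shows that $\hat p$ can be rounded so as to meet any nearby constraint values almost exactly, at a cost much smaller than $\ell/\beta$.

**Proposition 4.6.** Fix a regular $u$ and a point $y\in Y$ with
$$\mathcal L(y,\hat p)\le\psi(\hat p)+N^{-4/3}. \tag{4.13}$$
With probability at least $1-N^{-7m-3/2}$ over $\zeta$, the following holds. For every $\tau\in\mathbb R^m$ with $|\tau-C(y,\hat p)|\le\ell^{0.6}$, some $d^+\in\mathcal D$ satisfies
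$$|C(y,d^+)-\tau|\le\ell^{1.8}/N,\qquad\mathcal L(y,d^+)\le\psi(\hat p)+\ell^{1.8}/N .$$

*Proof.* Write $C(y,p)=\tilde C(p)+\sum_{i,a}p_{ia}\zeta_{ia}$, where $\tilde C(p)=C^0(y,p)+\nu\,(u\cdot p)$ does not depend on $\zeta$. By the last assertion of Lemma 2.2 and A3, $g(\hat p)-u$ acts on tangent arrays as an array with entries $O(1)$. Hence there are vectors $R_{ia}\in\mathbb R^m$, of size $O(1)$ and independent of $\zeta$, such that
$$\nabla\tilde C(\hat p)\cdot v=R\cdot v+\nu\,(g(\hat p)\cdot v)\qquad\text{for all tangent }v. \tag{4.14}$$

*Step 1: Typical assignments.* Let $G_0$ be the set of assignments $d$ such that

1. $d_i=\bar d_i$ for all $i\notin K$;
2. $|\ln\pi(d)+H_0|\le\ell^{0.6}$;
3. $\mathcal L(y,d)\le\psi(\hat p)+\ell^{1.7}/N$;
4. $|\tilde C(d)-\tilde C(\hat p)|\le\ell^{0.6}$.

We show that each property has $\pi$-probability $1-o(1)$. For the first, this follows from (4.11).

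Under $\pi$, the variable $-\ln\pi(d)$ has mean $H_0$. Each core row contributes $O(1)$ to its variance, and each other row contributes $O(\sqrt{\eta_i})$. The variance is thus $O(\ell^{1.1})$, and Chebyshev's inequality gives the second property.

For the third, let $X(d)=\mathcal L(y,d)-\psi(\hat p)-g(\hat p)\cdot(d-\hat p)$. This is nonnegative by (2.1). Replace the rows of $\hat p$ by those of $d$ one at a time. Each increment has conditional mean zero, so A1 and (4.13) give
$$\mathbb E_\pi X\le N^{-4/3}+\frac\kappa4\sum_i\mathbb E_\pi\|d_{i\cdot}-\hat p_{i\cdot}\|_1^2=O(\ell^{1.1}/N).$$
By Markov's inequality, $X\le\ell^{1.2}/N$ with probability $1-o(1)$. The second property and (4.8) give $|g(\hat p)\cdot(d-\hat p)|=O(\ell^{1.65}/N)$, and the third property follows.

Under the first property, $\|d-\hat p\|_1=O(\ell^{1.1})$. If the second also holds, then A1 and (4.14) give $\tilde C(d)-\tilde C(\hat p)=R\cdot(d-\hat p)+o(1)$. The linear term has mean zero and second moment $O(\ell^{1.1})$, which gives the fourth property.

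Let $\pi_0$ be $\pi$ conditioned on $G_0$. It does not depend on $\zeta$, and it satisfies $\pi_0\le2\pi$ and $\max\pi_0\le N^{-8m-2+o(1)}$.

*Step 2: Their constraint values are spread out.* For $d\in G_0$, define
$$W(d)=\tilde C(d)-\tilde C(\hat p)+\sum_{i\in K}\zeta_{id_i},\qquad \bar W=\sum_{i\in K}\sum_a\hat p_{ia}\zeta_{ia}.$$
Then
$$C(y,d)=C(y,\hat p)+W(d)-\bar W+\omega,\qquad \omega=\sum_{i\notin K}\sum_a(\bar d_{ia}-\hat p_{ia})\zeta_{ia}. \tag{4.15}$$
By (4.11), $|\omega|\le1$ with overwhelming probability.

Tile $\mathbb R^m$ by cubic *cells* of side $1/N$, and let $k=\lceil N/\ell\rceil$. Give two cells the same *color* if they differ by a vector of $(k/N)\mathbb Z^m$, so that there are $k^m$ colors. By Poisson summation, a Gaussian with covariance $\Sigma$ and any mean receives each color with probability at most $(1+\delta)k^{-m}$, where
$$\delta=\sum_{n\in\mathbb Z^m\setminus\{0\}}\exp\big(-2\pi^2(N/k)^2\,n^T\Sigma n\big)\le e^{-c\ell^2}.$$
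(In this formula $\pi$ is the usual constant.)

Distinct $d,d'\in G_0$ differ at some $i\in K$, and $\zeta_{id'_i}$ occurs in $W(d')$ but not in $W(d)$. Conditioning on all the other variables shows that $W(d)$ and $W(d')$ have the same color with probability at most $(1+\delta)k^{-m}$.

For given $\zeta$, let $\chi$ be the probability that two independent samples from $\pi_0$ yield the same color. Then $\chi\ge k^{-m}$ always, while $\mathbb E\chi\le(1+\delta)k^{-m}+\max\pi_0$. Markov's inequality for $k^m\chi-1$ gives
$$\mathbb P(\chi>2k^{-m})\le\delta+k^m\max\pi_0\le N^{-7m-2+o(1)}.$$
Assume that $\chi\le2k^{-m}$. Assume also that $\sum_{i\in K}\sum_a|\zeta_{ia}|^2=O(\ell^{1.1})$, which has overwhelming probability. By Chebyshev's inequality and the fourth property, the set
$$G=\{d\in G_0:\ |W(d)-\bar W|\le2\ell^{0.6}\}$$
has $\pi_0(G)\ge1/2$. By the Cauchy–Schwarz inequality, $W(G)$ meets at least $1/(4\chi)\ge k^m/8$ colors.

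Let $A$ be the union of the cells that meet $W(G)$. Its volume is at least $\ell^{-m}/8$, and it is covered by $O(\ell^{0.6m})$ unit cubes. So some closed unit cube $Q$, at distance $O(\ell^{0.6})$ from $\bar W$, satisfies
$$\operatorname{vol}(A\cap Q)\ge\ell^{-2m}.$$
The objects $A$, $Q$ and $\bar W$ depend only on the core rows of $\zeta$. We now condition on those rows.

*Step 3: A few reserve variables reach any target.* For $j\in J$, let
$$v_j=\nabla C(y,\hat p)\cdot h_j=\nabla\tilde C(\hat p)\cdot h_j+\zeta_{ja_j}-\zeta_{j\bar d_j}.$$
These are independent Gaussians with covariance $2\Sigma$. Their means are $O(1)$ by (4.12) and (4.14), so their densities are at least $c$ on $[-2,2]^m$.

Fix $s$ with $|s-\bar W|\le2\ell^{0.6}$. We claim that, with overwhelming probability,
$$s-\sum_{j\in S}v_j\in A\quad\text{for some }S\subset J\text{ with }|S|=O(\ell^{0.6}). \tag{4.16}$$

Reveal the $v_j$ in order. In a *stage*, we name a set $U\subset[-2,2]^m$ of volume at least $1/4$, and discard vectors until one falls in $U$. Each vector completes the current stage with conditional probability at least $c$. Since $|J|\ge c\ell^{1.1}$, with overwhelming probability there are enough vectors for $\ell$ stages. We use three kinds of stages.

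*Approach.* Let $z$ be the center of $Q$, and start with $s'=s$. Let $U$ be the unit cube centered at the point of $[-1,1]^m$ nearest to $s'-z$. Subtract the accepted vector from $s'$. The new value of $\|s'-z\|_\infty$ is at most the larger of $1/2$ and the old value minus $1/2$. After $O(\ell^{0.6})$ stages, $s'\in Q$.

*Growth.* Start with $A'=A\cap Q$. While $\alpha=\operatorname{vol}A'<1/2$, consider
$$\gamma(v)=\operatorname{vol}\big((A'+v)\cap(Q\setminus A')\big).$$
This function vanishes outside $[-1,1]^m$, is at most $\alpha$, and has integral $\alpha(1-\alpha)\ge\alpha/2$. Hence $U=\{v:\gamma(v)\ge2^{-m-2}\alpha\}$ has volume at least $1/4$. For the accepted vector $v$, replace $A'$ by $Q\cap(A'\cup(A'+v))$. The volume grows by a factor of at least $1+2^{-m-2}$, so it reaches $1/2$ after $O(\ln\ell)$ stages. Every point of $A'$ is a point of $A$ plus the sum of a subset of the vectors accepted in these stages.

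*Hit.* Take $U=s'-A'$. The accepted vector $v$ satisfies $s'-v\in A'$. This proves (4.16).

By a union bound, with overwhelming probability (4.16) holds for all $s\in N^{-1}\mathbb Z^m$ with $|s-\bar W|\le2\ell^{0.6}$.

*Step 4: The rounded point.* Given $\tau$, let $s\in N^{-1}\mathbb Z^m$ be nearest to $\tau-C(y,\hat p)+\bar W-\omega$. By (4.15) and (4.16), there are $d\in G$ and $S\subset J$ with $|S|=O(\ell^{0.6})$ and
$$C(y,d)+\sum_{j\in S}v_j=\tau+O(1/N).$$
Since $d$ agrees with $\bar d$ on $J$, the array $d^+=d+\sum_{j\in S}h_j$ is an assignment. In the norm $\|\cdot\|_1$, the segment from $d$ to $d^+$ has length $O(\ell^{0.6})$ and stays within $O(\ell^{1.1})$ of $\hat p$. By A1,
$$\Phi(y,d^+)=\Phi(y,d)+\sum_{j\in S}\nabla\Phi(y,\hat p)\cdot h_j+O(\ell^{1.7}/N). \tag{4.17}$$
This gives the first inequality of the proposition.

For the second, let $\varepsilon=N^{-1/3}$. By (4.12), $\hat p-\varepsilon h_j\in P$. By (2.1), A1 and (4.13),
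$$\psi(\hat p)-\varepsilon\,g(\hat p)\cdot h_j\le\mathcal L(y,\hat p-\varepsilon h_j)\le\psi(\hat p)+N^{-4/3}-\varepsilon\,\nabla\mathcal L(y,\hat p)\cdot h_j+\kappa\varepsilon^2 .$$
Hence $\nabla\mathcal L(y,\hat p)\cdot h_j\le O(\ell^{1.1}/N)$. With (4.17) and the third property in Step 1, this gives $\mathcal L(y,d^+)\le\psi(\hat p)+O(\ell^{1.7}/N)$.

The events excluded in this proof have total probability at most $N^{-7m-2+o(1)}$. $\square$

### 4.4 Results for the Objective Function

The right slope depends on the perturbation. We handle this dependence by a union bound.

**Theorem 4.7.** With probability at least $1-1/N$, the conclusions of Lemma 4.2 hold, and there is a $\lambda\ge0$ with $\|\lambda\|_1\le\Lambda$ for which $u$ is regular and
$$f^*\le\psi_\lambda(\hat p)+O(\ell^{1.8}/N).$$

*Proof.* Let $\Gamma$ be the set of the $O(N^{6m})$ points $\lambda\in N^{-6}\mathbb Z_+^m$ with $\|\lambda\|_1\le\Lambda$. By Lemma 4.3, with overwhelming probability $u$ is regular for all of them.

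Cover $[-BN,BN]^m$ by $O(N^m)$ unit cubes. Fix $\lambda\in\Gamma$ and condition on a regular $u$. For each cube, choose a *representative* $y$ that satisfies (4.13) and has $C^0(y,\hat p)$ in that cube, if one exists. This choice does not involve $\zeta$. The probability that the conclusion of Proposition 4.6 fails for some $\lambda\in\Gamma$ and some representative is therefore $O(N^{-3/2})$. Exclude this event and the failure of Lemma 4.2.

Round $\lambda^\circ$ down, coordinate by coordinate, to $\lambda\in\Gamma$. Then $\lambda^TC(y^\circ,p^\circ)=0$, and $|\mathcal L_\lambda-\mathcal L_{\lambda^\circ}|=O(N^{-5})$ on $Y\times P$. By Lemma 4.2,
$$\psi_\lambda(p^\circ)\le\mathcal L_\lambda(y^\circ,p^\circ)\le\psi_\lambda(\hat p)+O(N^{-5}).$$
By (4.10), $\|p^\circ-\hat p\|_1=O(N^{-3/2})$, so $|\Phi(y^\circ,\hat p)-\Phi(y^\circ,p^\circ)|=O(\ell N^{-3/2})$. In particular, $y^\circ$ satisfies (4.13). The cube containing $C^0(y^\circ,\hat p)$ therefore has a representative $y$, and
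$$|C(y,\hat p)-C(y^\circ,p^\circ)|=O(1).$$

Apply Proposition 4.6 to this $y$, with $\tau=C(y^\circ,p^\circ)-(\ell^{1.8}/N)(1,\dots,1)$. The resulting point satisfies $C(y,d^+)\le C(y^\circ,p^\circ)\le0$ and $\lambda^TC(y,d^+)\ge-O(\ell^{1.8}/N)$. Hence
$$f^*\le\mathcal L_\lambda(y,d^+)-\lambda^TC(y,d^+)\le\psi_\lambda(\hat p)+O(\ell^{1.8}/N).\qquad\square$$

*Proof of Theorem 4.1.* Work on the event of Theorem 4.7, with its $\lambda$, and write $\psi=\psi_\lambda$. Let $d^*$ be an optimal assignment. By that theorem and (4.5),
$$\psi(\bar d)\le\psi(d^*)\le f^*\le\psi(\bar d)+O(\ell^{2.05}/N). \tag{4.18}$$
Round $\lambda$ down to $\lambda'\in M$, and write $\psi'=\psi_{\lambda'}$ and $\kappa'=\kappa_{\lambda'}$. Then $|\psi'-\psi|=O(1/N)$ and $2L/N\le\kappa'\le\kappa$. We bound the length of the run with slope $\lambda'$.

Call an assignment *settled* if no neighbor lowers $\psi'$ by more than $\kappa'$. A minimizer of $\psi'$ on $\mathcal V$ that has already been polled is settled. So, until a settled assignment is polled, every step polls a minimizer of $\psi'$ on $\mathcal V$ and lowers $\min_{\mathcal V}\psi'$ by more than $\kappa'$. Since $|\psi'|=O(N)$, a settled assignment $z^0$ is polled within $O(N^2)$ steps.

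By (2.3) for $\psi'$ at $z^0$, we have $\psi'(z^0)\le\psi'(\bar d)+2\kappa'\rho(z^0,\bar d)$. Lemma 4.4 then gives $\rho(z^0,\bar d)=O(\ell^{1.05})$. At every later step, the poll center $b$ has $\psi'(b)\le\psi'(z^0)$, and hence
$$\psi(b)\le\psi(\bar d)+O(\ell^{1.05}/N).$$
By Lemma 4.4 and (4.18), both $b$ and $d^*$ are within Hamming distance $O(\ell^{1.05})$ of $\bar d$.

We claim that the assignment $z$ polled at any such later step satisfies
$$\psi(z)\le f^*+O(\ell^{1.05}/N). \tag{4.19}$$

Suppose first that $f^F>f^*$, so that $d^*\notin\mathcal V$. Take the path from $b$ to $d^*$ given by Lemma 2.3 for $\psi'$. Its first unpolled point belongs to $\mathcal V$ and is triggered. The value of $\psi'$ there is at most $f^*+O(\ell^{1.05}/N)$. The selection rule gives (4.19).

Suppose instead that $f^F=f^*$. Since $z$ is triggered,
$$\psi(z)\le f^*+\kappa\rho(z,\bar d)+O(\ell^{1.05}/N).$$
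By (4.18) and Lemma 4.4, $\rho(z,\bar d)=O(\ell^{1.05})$, and (4.19) follows again.

By Theorem 4.7, every such $z$ satisfies $\psi(z)\le\psi(\hat p)+O(\ell^{1.8}/N)$. Since $\beta\le2N/\ell^{0.9}$, (4.9) bounds their number by
$$\exp\big(H_0+O(\ell^{0.9})\big)=N^{8m+2+o(1)}.$$
The run therefore stops within $N^{8m+2+o(1)}$ steps. There are $N^{2m+o(1)}$ runs, and each step uses fewer than $qN$ evaluations. The total is $N^{10m+3+o(1)}\le N^{10m+4}$. Whichever run stops first, Theorem 3.1 shows that its output is a global minimizer. $\square$

### 4.5 Limits of the Result

The next proposition shows that the perturbation is needed, and that the scale $1/N$ in A1 is optimal up to a factor of order $(\ln N)^2$.

**Proposition 4.8.** Let $q=2$, $m=1$ and $0<L\le N$, with no continuous variables. Let $B$ be a sufficiently large absolute constant. Consider a randomized algorithm that sees only values of $\Phi$ at assignments. Suppose that, for every $\Phi^0$ satisfying A1–A3, it returns a global minimizer of the perturbed problem with probability at least $1/2$ after at most $T$ evaluations.

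1. If $\sigma=0$, then $T\ge2^{N-1}-1$.
2. If $\sigma=1$ and $L\to\infty$ with $N$, then $T\ge e^{c\sqrt L}$ for large $N$, with an absolute constant $c>0$. This is superpolynomial when $L/(\ln N)^2\to\infty$.

*Proof.* Use the coordinates $s_i=p_{i1}$, so that $\mathcal D=\{0,1\}^N$. Let $\vartheta$ be a smooth function with $\vartheta(0)=1$ that vanishes on $[1/5,\infty)$. For any set $\mathcal M\subset\mathcal D$ of *marked* assignments, put $C^0=-N$ and
$$f^0(s)=\frac L{4N}\sum_i(s_i^2-s_i)-\frac{c_0L}N\sum_{d\in\mathcal M}\vartheta(|s-d|^2).$$
The terms of the last sum have disjoint supports, and their Hessians have operator norm bounded by an absolute constant. For a small absolute $c_0>0$, the Hessian of $f^0$ lies between $0$ and $(L/N)I$. Thus A1–A3 hold. On $\mathcal D$, the function $f^0$ equals $-c_0L/N$ at marked points and zero elsewhere.

For the first claim, mark one uniformly random assignment. The algorithm finds it with probability at most $(T+1)2^{-N}$.

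For the second, let $k=\lfloor\sqrt{c_0L/8}\rfloor$, and mark the assignments independently with probability $2^{-k/2}$. Consider the variables whose two objective perturbations differ by at most $4k/N$. Their number is binomial with mean $(4/\sqrt\pi+o(1))k$, so it is at least $k$ with probability $1-o(1)$.

Start from the minimizer of the objective perturbation, and vary $k$ of these variables. This gives $2^k$ assignments whose objective perturbation is within $4k^2/N\le c_0L/(2N)$ of the minimum. With probability $1-o(1)$, all of them are feasible and one is marked. In that case every global minimizer is marked. The algorithm returns a marked assignment with probability at most $(T+1)2^{-k/2}$, which proves the claim. $\square$

The perturbation does not make ordinary local optimality sufficient.

**Example 4.9.** Consider a knapsack of capacity $n$, with $N=2n$ items of unit weight. Half have profit 1 and half have profit 2. Let $k=\lfloor N/40\rfloor$. For small fixed $\sigma$, the bound $\sum|w_{ia}|\le k$ has overwhelming probability. It implies that at most $k$ items have negative perturbed profit.

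Start with $n-k$ items of profit 1, and move to better feasible neighbors for as long as possible. Only items of negative perturbed profit are ever removed. The final point therefore contains at least $n-2k$ items of profit 1, and at most $n+k$ items in all. It is a local minimizer in the sense of [2, Definition 2.1], and its perturbed profit is at most $n+5k$. The optimal profit is at least $2n-3k$, which is larger by at least $N/4$.

### 4.6 Conclusions

With continuous subproblems solved exactly, we have obtained the following hierarchy.

- Under A1–A2, the oblique extended poll certifies a global minimizer, using only neighbors that change one categorical variable.
- Under A1–A3 and a Gaussian perturbation of fixed size, the expected number of local minimizers of $\psi_\lambda$ on $\mathcal D$ is bounded independently of $N$, for each fixed slope with $\|\lambda\|_1\le\Lambda$. This is (4.4). Local minimizers of the constrained problem itself can still be poor.
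- Under the same hypotheses, for large $N$ and with probability at least $1-1/N$, the certificate costs at most $N^{10m+4}$ evaluations.
- Without the perturbation, or with interactions much stronger than $(\ln N)^2/N$, no algorithm based on evaluations has a polynomial bound.

For this class, the results quantify the trade-off between trigger and solution quality raised in [2]. After its initial descent, the run analyzed above polls only assignments whose Lagrangian value is within $O((\ln N)^{2.05}/N)$ of the minimum, and that is enough to reach the global solution. The exponent has not been optimized, and the threshold $N_0$ produced by the proof is far too large for practical use. Bounds with a moderate dependence on $L$ and $1/\sigma$ remain open.
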